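# Exact High-Rate Limits of Quantized Linear Prediction: When Are Independent Quantization Errors Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors that feed a linear classifier are often dithered so that their quantization errors become independent. We ask whether this independence costs accuracy. For diagonal linear discriminant analysis at high rate, the answer depends on the number $m$ of sensors. If $m\ge300$, we determine the exact asymptotic excess error of the best scalar quantizers and fusion rule, and independent dithering attains it. If $2\le m\le12$, the same formula is false at the optimal bit allocation: aligning all sensors on one lattice gives a strictly smaller constant. Both statements hold for all signal-to-noise ratios.

## 1. Introduction

We study a fusion center that classifies a sample after receiving one quantized feature from each of $m$ sensors. Du et al. (2016) considered this problem for Diagonal Linear Discriminant Analysis (DLDA), motivated by brain-computer interfaces with hundreds or thousands of electrodes. Classification error is difficult to optimize directly, so they replaced it by the mean squared error of the linear score and used dithering to split that error into one term per sensor. Their bound for excess error $\epsilon$ is $O(m\log(1/\epsilon))$ bits.

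It is not clear that the true objective should split in this way. Suppose all reconstruction points lie on shifts of one lattice. Then the reconstructed score also lies on a lattice, and the decision threshold can sit in one of its gaps. This lowers the excess error at leading order, an effect that mean squared error does not detect. Alignment also has a price, because every sensor must give up its preferred step sizes.

We show that alignment is worth its price for at most 12 sensors. For at least 300 sensors, no coordination of the quantizers helps. In that regime we obtain the optimal excess error with its constant, and the minimum number of bits up to an additive $o(1)$. We do not locate the transition between 12 and 300; in that range we determine the constant within a factor $1-1/m$.

### 1.1. Related Works

High-rate theory for squared error goes back to Panter & Dite (1951). Its extensions to detection optimize smooth divergences or error exponents (Poor, 1988; Benitz & Bucklew, 1989; Gupta & Hero, 2003; Villard & Bianchi, 2011). Misra et al. (2011) treat distributed computation of a function under squared error and obtain one term per sensor. We treat the error probability itself, for a fixed number of sensors. Its kink at the decision boundary is what allows the quantizers to interact.

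For error probability, likelihood-ratio quantizers are optimal (Tsitsiklis, 1993), but this does not give the optimal value. Hanna et al. (2020) prove that empirical design is NP-hard and solve a restricted two-feature case. To our knowledge, neither the sharp constant nor the transition in $m$ was known.

Several ideas are borrowed. Common algebraic structure is known to help in block coding of sums (Körner & Marton, 1979; Krithivasan & Pradhan, 2009), and correlated dithers help in mean estimation (Suresh et al., 2022). Our lower bound uses an extremal majorant of Littmann (2006) and the Halász–Montgomery large-values argument (Montgomery, 1971).

## 2. Notation and Problem Statement

The two classes $\pm1$ are equally likely. Given the class, the features $X_i\sim\mathcal N(\pm\mu_i,\sigma_i^2)$ are independent. The parameters are known, $\mu_i\neq0$, and $m\ge2$. Sensor $i$ sends one of $N_i$ symbols, chosen as a function of $X_i$, and the fusion center outputs a label $\psi$. Encoders and fusion rule are arbitrary and may share randomness. Let $\epsilon(\mathbf N)$ be the infimum of the error probability minus the unquantized Bayes error.

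Write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, $Z$ for a standard normal variable, and $\operatorname{sinc}x=\sin x/x$. Put
$$Y_i=\frac{2\mu_iX_i}{\sigma_i^2},\quad S=\sum_iY_i,\quad s_i=\frac{2|\mu_i|}{\sigma_i},\quad s^2=\sum_is_i^2,\quad \tau_i^2=s_i^2\Big(1-\frac{s_i^2}{s^2}\Big).$$
The class densities of $\mathbf Y$ are $e^{-s^2/8}q(\mathbf y)e^{\pm S/2}$, where $q=\prod_i\phi_{s_i}$. Hence the excess error of a rule is
$$e^{-s^2/8}\int q(\mathbf y)\sinh(|S|/2)\,\mathbf{Pr}[\psi\ne\operatorname{sign}S\mid\mathbf y]\,d\mathbf y.\tag{1}$$

Let $\mathbf V$ have the law $q$ conditioned on $S=0$, so that $V_i\sim\mathcal N(0,\tau_i^2)$. Define
$$h_i=\frac{\sqrt{6\pi}\,\tau_i}{N_i},\qquad \kappa=\frac{e^{-s^2/8}\phi_s(0)}{48},\qquad g(\ell,\Delta)=\ell^2+\frac{2\Delta^3}{\ell}-3\Delta^2=(\ell-\Delta)^2\Big(1+\frac{2\Delta}{\ell}\Big).$$

All limits are taken with the model fixed and $h=\max_ih_i\to0$, that is, $\min_iN_i\to\infty$. We use three auxiliary scales:
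$$\Lambda=\ln(1/h),\qquad \ell_0=h\Lambda^2,\qquad w=\Lambda^{-2}.$$
The notation $\widetilde O$ hides powers of $\Lambda$. Quantities of size $e^{-\Omega(\Lambda^2)}$ are smaller than every power of $h$, and we call them negligible.

## 3. Optimal Quantized Prediction for DLDA

### 3.1. Two Strategies

A *profile* is a positive step function $\lambda$ on $\mathbb R$, with finitely many pieces in each bounded interval, such that
$$I=\int\frac{du}{\lambda(u)}<\infty,\qquad J=\mathbf E\lambda(Z)^2<\infty .$$
Sensor $i$ uses a step proportional to $\lambda(y/\tau_i)$. On a piece with step $\ell$, it rounds $Y_i$ to the nearest point of a randomly shifted grid $\gamma+\ell\mathbb Z$. The fusion center outputs the sign of the sum of the rounded values. We consider two ways to choose the shifts.

**Independent dithering.** The shifts $\gamma$ are independent and uniform modulo their steps.

**Aligned dithering.** All steps are multiples of one number $\delta$. Draw $u_1,\dots,u_m$ uniformly from $\mathbb R/\delta\mathbb Z$ subject to $\sum_iu_i=\delta/2$. On a piece with step $k\delta$, sensor $i$ uses $\gamma=u_i+j\delta$, with $j$ independent and uniform on $\{0,\dots,k-1\}$.

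**Lemma 1.** *(a) For every profile, independent dithering gives*
$$\epsilon(\mathbf N)\le(1+o(1))\,\kappa I^2J\sum_i\tau_i^2/N_i^2 .$$
*(b) If $\lambda$ is integer-valued and $N_i\sim n\tau_i$ with $n\to\infty$, aligned dithering gives*
$$\epsilon(\mathbf N)\le(1+o(1))\,\kappa I^2(mJ-1)/n^2.$$

By Hölder's inequality $I^2J\ge6\sqrt3\pi$, and step approximations of $e^{u^2/6}$ approach equality. The best value in (a) is therefore
$$P(\mathbf N)=\sqrt3\,\kappa\sum_ih_i^2=K\sum_i\frac{\tau_i^2}{N_i^2},\qquad K=\frac{\sqrt{6\pi}}{16}\cdot\frac{e^{-s^2/8}}{s}.$$

### 3.2. Guarantees

**Theorem 1.** *For every $m\ge2$,*
$$1-\frac1m-o(1)\le\frac{\epsilon(\mathbf N)}{P(\mathbf N)}\le1+o(1).$$

For a given total rate, $P$ is minimized by $N_i\propto\tau_i$. With few sensors, alignment improves on this minimum.

**Theorem 2.** *If $2\le m\le12$ and $N_i\sim n\tau_i$, then*
$$\limsup\frac{\epsilon(\mathbf N)}{P(\mathbf N)}\le\Big(1-\frac{1/m-0.083}{4.03}\Big)^3<1.$$

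For three sensors the improvement is at least 17%. One might expect an improvement for every $m$, shrinking as $m$ grows. Our main theorem shows that it vanishes at a finite $m$.

**Theorem 3.** *If $m\ge300$, then for all $s_1,\dots,s_m>0$, as $\min_iN_i\to\infty$,*
$$\epsilon(\mathbf N)=(1+o(1))\,P(\mathbf N).$$

No relation among the $N_i$ is required, so integer bit allocations $N_i=2^{R_i}$ are covered.

**Corollary 4.** *For $m\ge300$, the least total rate $\sum_i\log_2N_i$ that achieves excess error $\epsilon$ is*
$$\frac m2\log_2\frac{mK}{\epsilon}+\sum_i\log_2\tau_i+o(1)\qquad(\epsilon\to0).$$

The relevance of a sensor is thus $\tau_i$, the spread of its score *on the decision boundary*.

## 4. Proofs

### 4.1. Upper Bounds

**Proof of Lemma 1.** Replacing $\lambda(u)$ by $\lceil e^{\lfloor|u|\rfloor^2/6}\rceil$ outside a large interval changes $I$ and $J$ arbitrarily little. So we may assume that each sensor has $O(\Lambda)$ pieces in $[-\Lambda,\Lambda]$.

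Fix $\eta>0$. Let $\delta_i=(1+\eta)I\tau_i/N_i$ in (a), and $\delta_i=\delta=(1+\eta)I/n$ in (b). Use the steps
$$\ell_i(y)=\min\{\delta_i\lambda(y/\tau_i),\ell_0\},$$
where in (b) $\ell_0$ is rounded up to a multiple of $\delta$. Reserve one symbol for the negligible event $|Y_i|>\Lambda$. The number of symbols is at most $I\tau_i/\delta_i+2\Lambda/\ell_0+O(\Lambda)$, which is eventually at most $N_i$.

Fix $\mathbf y\in[-\Lambda,\Lambda]^m$. Let $T$, with density $f$, be a sum of independent uniform variables on the intervals $[-\ell_i(y_i)/2,\ell_i(y_i)/2]$.

In (a), the total rounding error has the law of $T$. The wrong sign therefore has probability $p(S)=\int_{|S|}^\infty f$, and
$$\int|x|p(x)\,dx=\tfrac12\mathbf ET^2=\tfrac1{24}\sum_i\ell_i^2 .$$

In (b), $T$ is uniform modulo $\delta$, and the total rounding error has the law of $T$ conditioned on $T\equiv S-\delta/2$. Hence $p(S)=\delta\sum_{j\ge0}f(|S|+(j+\frac12)\delta)$, and
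$$\int|x|p(x)\,dx=\delta\sum_{j\ge0}\mathbf E\big(|T|-(j+\tfrac12)\delta\big)_+=\tfrac12\mathbf E\big[T^2-\operatorname{dist}(T,\delta\mathbb Z)^2\big]=\tfrac1{24}\Big(\sum_i\ell_i^2-\delta^2\Big).$$

Evaluate (1) in the coordinates $(y_1,\dots,y_{m-1},S)$. Only $|S|\le m\ell_0$ contributes. Setting $S=0$ changes $q$ by a factor $1+\widetilde O(h)$. It changes the steps only when $y_m$ is within $m\ell_0$ of the end of a piece, and this region contributes $\widetilde O(h^3)$. So in (a) the excess error is at most
$$(1+o(1))\,\kappa\sum_i\mathbf E\ell_i(V_i)^2+o(h^2).$$
In (b), $\delta^2$ is subtracted from the sum. Now use $\mathbf E\ell_i(V_i)^2\le\delta_i^2J$ and let $\eta\to0$. ∎

**Proof of Theorem 2.** Let $\lambda_*(u)=0.88e^{u^2/6}$. Then $\alpha=\phi_1\lambda_*^3=0.88^3/\sqrt{2\pi}$ is constant, and $J_*=\mathbf E\lambda_*(Z)^2=0.88^2\sqrt3$.

Take $\lambda(u)=1,2,3$ for $|u|$ in $[0,1.7)$, $[1.7,2.5)$, $[2.5,2.9)$ respectively. Elsewhere let $\lambda$ be the integer nearest to $\lambda_*$. Then
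$$J+2\alpha I-3J_*=\mathbf E\,g(\lambda(Z),\lambda_*(Z)).$$

The normal upper tail $Q$ has the values $Q(1.7)\approx0.044565$, $Q(2.5)\approx0.006210$, $Q(2.9)\approx0.001866$ and $Q(2.9/\sqrt3)\approx0.04703$. On $|Z|<2.9$, the three terms of $g$ have expectations
$$1+6Q(1.7)+10Q(2.5)-18Q(2.9)<1.2960,\qquad 2\alpha\cdot\tfrac{67}{15}<2.4288,$$
$$-3J_*\big(1-2Q(2.9/\sqrt3)\big)<-3.6452 .$$
On $|Z|\ge2.9$ we have $\lambda\ge4$ and $|\lambda-\lambda_*|\le\frac12$, so $g\le13/16$. This region contributes less than $0.0031$. Altogether $\mathbf Eg<0.083<1/12$.

By the AM–GM inequality,
$$(\alpha I)^2\Big(J-\frac1m\Big)\le\Big(J_*-\frac{1/m-0.083}{3}\Big)^3 .$$
Since $6\sqrt3\pi\alpha^2=J_*^3$ and $3J_*<4.03$, Lemma 1(b) gives the theorem. ∎

### 4.2. A Fourier Lower Bound

We use two published results.

**Fact A** (Littmann, 2006; see also Carneiro et al., 2013). There is a continuous even function $r\ge0$ with $\int r=1/12$ whose transform $\hat r(t)=\int r(x)e^{-\mathrm itx}dx$ equals $2/t^2$ for $|t|\ge2\pi$. The function $|x|+r(x)$ is the extremal majorant of $|x|$ of exponential type $2\pi$.

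**Fact B** (Finner, 1992). If $f_1,\dots,f_m$ are functions of independent variables, and each variable enters at most two of them, then $\mathbf E\prod_i|f_i|\le\prod_i(\mathbf E|f_i|^2)^{1/2}$.

Fact B applies to functions $f_i(V_i)$. Indeed, comparing covariances shows that we may write $V_i=\sum_{j\ne i}\xi_{ij}$, where $\xi_{ij}=-\xi_{ji}\sim\mathcal N(0,s_i^2s_j^2/s^2)$ are independent for $i<j$.

**Reduction to short intervals.** By conditioning on the randomness, we may take the scheme deterministic. With everything else fixed, the best encoder for sensor $i$ picks the smallest of $N_i$ affine functions of $e^{Y_i}$. So we may take all cells to be intervals.

Add the thresholds $\ell_0\mathbb Z$ and $\pm\Lambda$, which can only help the fusion center. Every cell now has length at most $\ell_0$, and sensor $i$ has at most $N_i+o(1/h)$ cells in $[-\Lambda,\Lambda]$. All estimates below are uniform over such partitions.

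Let $\ell_i(y)$ be the length of the cell containing $y$, and put
$$D_i=\mathbf E\ell_i(V_i)^2,\qquad \Delta_i(y)=h_ie^{y^2/(6\tau_i^2)},\qquad g_i(y)=g(\ell_i(y),\Delta_i(y)).$$
We have $\mathbf E\Delta_i(V_i)^2=\sqrt3h_i^2$ and $\phi_{\tau_i}\Delta_i^3=\sqrt3h_i^2/N_i$. The integral of $1/\ell_i$ counts cells. Hence
$$0\le\mathbf E[g_i(V_i);|V_i|\le\Lambda]\le D_i-\sqrt3h_i^2+o(h^2).\tag{2}$$

**Localization.** From now on, expectations refer to the auxiliary model $Y_i=V_i+wZ_i$, with independent standard normal $Z_i$. In this model $S\sim\mathcal N(0,mw^2)$, with peak density $f_0=1/(w\sqrt{2\pi m})$. Let
$$\widehat Y_i=\mathbf E[Y_i\mid V_i,\text{ cell of }Y_i],\qquad \widehat S=\sum_i\widehat Y_i,\qquad L=\frac{12}{f_0}\mathbf E\big(|S|-|\widehat S|\big).$$

Let $W$ be the auxiliary density of $\mathbf Y$, and let $\mathbf y^\circ$ be the orthogonal projection of $\mathbf y$ onto $\{S=0\}$. The components of $\mathbf Y$ along and across this hyperplane are independent. The first has the covariance of $\mathbf V$ plus $O(w^2)$. Thus, for $\|\mathbf y\|\le\Lambda$,
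$$\frac{\phi_s(0)}{f_0}W(\mathbf y)=\big(1+O(w^2\Lambda^2)\big)\,q(\mathbf y^\circ)\,e^{-S^2/(2mw^2)}\le(1+o(1))\,q(\mathbf y).$$
The last step uses $q(\mathbf y^\circ)\le q(\mathbf y)e^{O(\Lambda|S|)}$ and $O(\Lambda|S|)-S^2/(2mw^2)\le O(w^2\Lambda^2)$. The region $\|\mathbf y\|>\Lambda$ is negligible.

Also, $2|S|\mathbf 1\{\psi\ne\operatorname{sign}S\}=|S|-\psi S$ and $\mathbf E\psi S=\mathbf E\psi\widehat S\le\mathbf E|\widehat S|$. So (1) gives
$$\text{excess error}\ge(1-o(1))\,\kappa L-o(h^2).\tag{3}$$

We will repeatedly use two properties of the Gaussian density.

- **(U)** Given $V_i$, the cells that meet $[V_i-w\Lambda,V_i+w\Lambda]$ carry all but negligible mass. On each of them, the density of $Y_i$ is constant up to a factor $1+\widetilde O(h)$. In particular, $\widehat Y_i$ is within $\widetilde O(h^2)$ of the midpoint, and the variance within the cell is $\ell_i^2/12+\widetilde O(h^3)$.
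- **(T)** For $0\le w'\le w$, the density of $V_i+w'Z$ is $(1+o(1))\phi_{\tau_i}$ on $[-\Lambda,\Lambda]$ and has negligible mass outside. Hence $\mathbf E\ell_i(V_i+w'Z)^2=(1+o(1))D_i+o(h^2)$.

Define
$$G(t)=e^{-w^2t^2/2},\qquad a_i(t)=\mathbf E\big[e^{\mathrm it(\widehat Y_i-V_i)}\mid V_i\big]-G(t),$$
$$B_i(t)=\mathbf E|a_i(t)|^2,\qquad d\nu=\frac{12w}{\sqrt\pi}\frac{dt}{t^2}.$$
The number $B_i(t)$ measures how closely sensor $i$ follows a lattice of spacing $2\pi/|t|$. Taylor expansion about $\widehat Y_i$ gives $|a_i|\le t^2\ell_0^2$, so $G|a_i|=\widetilde O(h^2)$. Uniformly in $t$, it follows that
$$|a_i|^2\le1+o(1),\qquad \mathbf E|G+a_i|^2=G^2+B_i+o(1).\tag{4}$$

**Lemma 2.** *(a) For every $k$, $L\ge(1-o(1))\sum_{i\ne k}D_i-o(h^2)$.*

*(b) For $0<\rho=O(h)$,*
$$L\ge(1-o(1))\sum_iD_i-\rho^2-3\sqrt{2m}\int_{|t|\le2\pi/\rho}\prod_iB_i^{1/2}\,d\nu-o(h^2).$$

*(c) $\int B_i\,d\nu=(1+o(1))D_i+o(h^2)$.*

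**Proof.** We begin with (b). Put $r_\rho(x)=\rho\, r(x/\rho)$ and $\omega(t)=1-(\rho t)^2\hat r(\rho t)/2$. By Fact A, $\omega$ vanishes for $|t|\ge2\pi/\rho$, and $|1-\omega|\le\rho^2t^2/24$. Hence $|\omega|<3$.

Since $\sum_iV_i=0$, the characteristic function of $\widehat S$ is $\mathbf E\prod_i(G+a_i)$. We also have
$$|x|=\frac1\pi\int\frac{1-\cos tx}{t^2}\,dt,\qquad \mathbf Er_\rho(\widehat S)\ge0,\qquad \mathbf Er_\rho(S)\le\frac{f_0\rho^2}{12}.$$
Fourier inversion for $r_\rho$ then gives
$$L\ge-\rho^2+\frac{12}{\pi f_0}\int\Big(\mathbf E\prod_i(G+a_i)-G^m\Big)\frac{\omega(t)}{t^2}\,dt .$$

Expand the product. By Fact B, the term $\prod_ia_i$ is bounded in absolute value by the integral term in (b). A term with between $2$ and $m-1$ factors $a_i$ is $O(t^4\ell_0^4G)$ and contributes $\widetilde O(h^4)$.

It remains to treat the terms $a_iG^{m-1}$. Replacing $\omega$ by $1$ in these costs $\widetilde O(h^4)$. Let $H(x)=\mathbf E|x+w\sqrt{m-1}\,Z|$, so that $H''=2\phi_{w\sqrt{m-1}}$. By Taylor expansion and (U),
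$$\frac1\pi\int\frac{\mathbf Ea_iG^{m-1}}{t^2}\,dt=\mathbf E\big[H(Y_i-V_i)-H(\widehat Y_i-V_i)\big]=\frac1{12}\mathbf E\big[\phi_{w\sqrt{m-1}}(Y_i-V_i)\,\ell_i(Y_i)^2\big]+\widetilde O(h^3).$$
Now $\phi_w\phi_{w\sqrt{m-1}}=f_0\phi_{w\sqrt{1-1/m}}$. By (T), this term contributes $(1+o(1))D_i+o(h^2)$ to the bound. This proves (b).

For (a), replacing $\widehat Y_k$ by $Y_k$ can only increase $\mathbf E|\widehat S|$, by Jensen's inequality. Repeat the expansion with $a_k=0$, $\omega=1$ and no majorant.

For (c), let $F$ and $\widehat F$ be the distribution functions of $Y_i$ and $\widehat Y_i$ given $V_i$. They agree at the cell endpoints. By Plancherel's theorem and (U),
$$\int\frac{|a_i|^2}{t^2}\,dt=2\pi\int(\widehat F-F)^2=\frac{\pi}{6}\int\phi_w(y-V_i)^2\ell_i(y)^2\,dy+\widetilde O(h^3).$$
Apply $\phi_w^2=\phi_{w/\sqrt2}/(2\sqrt\pi w)$ and (T). ∎

**Proof of Theorem 1.** The upper bound is Lemma 1(a). For the lower bound, combine (2), (3) and Lemma 2(a), with $k$ minimizing $h_k$. ∎

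### 4.3. The Price of Alignment

We now show that $B_i$ can be large only if $D_i$ exceeds its minimum $\sqrt3h_i^2$ by a corresponding amount. The first step is an elementary inequality.

**Lemma 3.** *For $\ell,\Delta>0$ and real $t$,*
$$\Delta^2\big(\operatorname{sinc}(t\Delta/2)-\operatorname{sinc}(t\ell/2)\big)^2\le0.48\,g(\ell,\Delta).$$

**Proof.** First, $(u\operatorname{sinc}'u)^2=(\operatorname{sinc}u-\cos u)^2\le6/5$. For $u^2\ge5$, this follows from the Cauchy–Schwarz bound $1+u^{-2}$. For $u^2\le5$, the alternating series gives
$$0\le\operatorname{sinc}u-\cos u\le u^2/3-u^4/30+u^6/840<1.$$
So, with $x=\Delta/\ell$, the left side of the lemma is at most $\frac65\Delta^2\ln^2x$. It remains to show that
$$\Big(\frac{x\ln x}{x-1}\Big)^2\le\frac25(1+2x).$$

Lazarević's inequality $(\sinh u/u)^3\ge\cosh u$ holds coefficientwise in the power series. Taking $u=\frac12\ln x$, it bounds the cube of the left side by $4x^4/(1+x)^2$. Finally,
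$$(1+x)^2(1+2x)^3\ge38x^3+28x^4+8x^5\ge(28+2\sqrt{304})\,x^4\ge62.5\,x^4,$$
and $4/62.5=(2/5)^3$. ∎

Fix $\eta>0$ and define the price paid by sensor $i$ as
$$c_i=D_i-\sqrt3h_i^2+\eta h^2.$$
By (2), $c_i\ge\eta h^2/2$ for small $h$. The next two lemmas concern one sensor with $h_i\asymp h$ and $D_i=O(h^2)$, and hold for all sufficiently small $h$.

**Lemma 4.** *For all $t\ne0$,*
$$B_i(t)^5\le\frac{192\,c_i}{\min(8h_i,\,2\pi/|t|)^2}.$$

**Proof.** The right side is bounded below by a positive constant, while $B_i=o(1)$ for $|t|\le h^{-1/2}$. For $|t|\ge A/h$, with $A$ a large constant, the right side exceeds $2$ and (4) suffices. So assume $h^{-1/2}\le|t|\le A/h$. In this range $G(t)$ is negligible.

*Step 1: a weighted bound.* By (U),
$$\mathbf E\big[e^{\mathrm it(\widehat Y_i-V_i)}\operatorname{sinc}(t\ell_i(Y_i)/2)\mid V_i\big]=G(t)+\widetilde O(h)=o(1).$$
Write $\Delta=\Delta_i(V_i)$ and $U=\Delta\operatorname{sinc}(t\Delta/2)$. For fixed $M$, uniformly on $|V_i|\le M$, we get
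$$a_iU=\mathbf E\Big[e^{\mathrm it(\widehat Y_i-V_i)}\,\Delta\big(\operatorname{sinc}(t\Delta/2)-\operatorname{sinc}(t\ell_i(Y_i)/2)\big)\Bigm|V_i\Big]+o(h).$$

Discard the negligible event $|Y_i-V_i|>w\Lambda$. The integrand is $2$-Lipschitz in $\Delta$, so replacing $\Delta$ by $\Delta_i(Y_i)$ then costs $o(h)$. Lemma 3 and Cauchy–Schwarz give
$$|a_i|^2U^2\le0.48\,\mathbf E[g_i(Y_i);|Y_i|\le\Lambda\mid V_i]+o(h^2).$$

Average over $V_i$, using (T) and (2). Since $|U|\le\Delta$, the region $|V_i|>M$ contributes an arbitrarily small multiple of $h^2$ when $M$ is large. Therefore
$$\mathbf E\big[|a_i|^2U^2\big]\le0.48\,(c_i-\eta h^2)+o(h^2).\tag{5}$$

*Step 2: $U$ is rarely small.* Put $\delta=2\pi/|t|$ and $b=\min(8h_i,\delta)$, so that $|U|=(\delta/\pi)|\sin(\pi\Delta/\delta)|$. The variable $\Delta$ has the law of $h_ie^{Z^2/6}$. Both $\Delta$ and $\ln\Delta$ have decreasing densities on their supports.

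Let $0<y\le0.115$, and consider the intervals $[j\delta-yb,\,j\delta+yb]$ for integers $j$. The first one that meets $(h_i,\infty)$ has $j\ge1$, because $yb<h_i$. Its logarithmic length is at most $2\operatorname{artanh}y\le2.01y$. Hence the probability $p$ that it contains $\Delta$ satisfies
$$p\le\mathbf{Pr}[Z^2\le12.06y]\le\sqrt{24.12y/\pi}\le2.771\sqrt y .$$

Each later interval occupies at most the last fraction $2y$ of a period that starts at the right end of its predecessor. Since the density decreases, these intervals have total probability at most $2y(1-p)$. Thus
$$\mathbf{Pr}[\operatorname{dist}(\Delta,\delta\mathbb Z)\le yb]\le2.771\sqrt y+2y(1-2.771\sqrt y)\le2.952\sqrt y .$$
Outside this event, $U^2\ge y^2b^2\operatorname{sinc}^2(0.115\pi)>0.95\,y^2b^2$. Set $\theta=2.952\sqrt y$ and note that $2.952^4<76$. We obtain
$$\mathbf{Pr}\big[U^2\le b^2\theta^4/80\big]\le\theta\qquad(0<\theta\le1).$$

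*Step 3: rearrangement.* Let $\chi=\min(|a_i|^2,1)$. Among weights in $[0,1]$ with a given mean, $\mathbf E[\chi U^2]$ is smallest when the weight sits on the lowest values of $U^2$. Hence
$$\mathbf E[\chi U^2]\ge\int_0^{\mathbf E\chi}\frac{b^2\theta^4}{80}\,d\theta=\frac{b^2(\mathbf E\chi)^5}{400}.$$
By (4), $\mathbf E\chi=B_i+o(1)$. With (5), this gives $b^2B_i^5\le192(c_i-\eta h^2)+o(h^2)\le192c_i$. ∎

Lemma 4 controls one frequency at a time. A sensor could still align weakly with many lattices at once. The next lemma shows that its total alignment is at most linear in the price.

**Lemma 5.** $\int B_i^{12}\,d\nu\le9000\,c_i$.

**Proof.** Put $v^2=192c_i$. We bound $\nu\{B_i>\beta\}$ for $0<\beta\le2$.

*Case 1: $(v/8h_i)^{2/5}>\beta^2/2$.* Then $h_i^2<v^2\beta^{-10}/2$. By Lemma 2(c), $\int B_i\,d\nu\le\sqrt3h_i^2+c_i$. Markov's inequality gives
$$\nu\{B_i>\beta\}\le\tfrac{\sqrt3}2v^2\beta^{-11}+c_i\beta^{-1}.\tag{6}$$

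*Case 2: $(v/8h_i)^{2/5}\le\beta^2/2$.* Here $\beta$ is bounded away from zero. Let
$$t_1=2\pi\beta^{5/2}/v,\qquad t_2=2\pi(\beta^2/2)^{5/2}/v.$$
By Lemma 4, $B_i\le\beta$ on $[-t_1,t_1]$ and $B_i\le\beta^2/2$ on $[-t_2,t_2]$.

The function $\Psi=\mathbf E|G+a_i|^2$ is the characteristic function of the difference $T$ of two copies of $\widehat Y_i$ that are independent given $V_i$. Let $\Gamma$ be the part of $\{B_i>\beta\}$ in an interval of length $t_2$. By Cauchy–Schwarz,
$$\Big(\int_\Gamma\Psi\Big)^2\le\mathbf E\Big|\int_\Gamma e^{\mathrm itT}dt\Big|^2=\int_\Gamma\int_\Gamma\Psi(t-t')\,dt\,dt'.$$
Using (4) and $\int G^2=\sqrt\pi/w$, this yields
$$(\beta-o(1))^2|\Gamma|^2\le\frac{\sqrt\pi}{w}|\Gamma|+\Big(\frac{\beta^2}2+o(1)\Big)|\Gamma|^2 .$$
Hence $|\Gamma|\le(2+o(1))\sqrt\pi/(w\beta^2)$.

Cover $\{|t|\ge t_1\}$ by intervals of length $t_2$, and use $\sum_{j\ge0}(t_1+jt_2)^{-2}\le t_1^{-2}+(t_1t_2)^{-1}$. We get
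$$\nu\{B_i>\beta\}\le\Big(\frac{12}{\pi^2}+o(1)\Big)v^2\big(\beta^{-7}+2^{5/2}\beta^{-19/2}\big).\tag{7}$$

Finally, integrate the sum of the bounds (6) and (7) against $12\beta^{11}d\beta$ over $(0,1+o(1))$. The result is at most
$$12v^2\Big[\frac{\sqrt3}2+\frac{12}{\pi^2}\cdot\frac{1+2^{7/2}}5\Big]+\frac{12}{11}c_i+o(h^2)\le46.4\,v^2+2c_i\le9000\,c_i.\qquad∎$$

### 4.4. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** By Theorem 1 and (3), it suffices to show for each $\eta>0$ that
$$L\ge\sqrt3\sum_ih_i^2-m\eta h^2-o(h^2).\tag{8}$$
We may assume $L\le\sqrt3\sum_ih_i^2$. Lemma 2(a), applied with two different indices, then gives $D_i=O(h^2)$ for every $i$.

Let $k$ minimize $h_k$. If $\sum_{i\ne k}c_i\ge\sqrt3h_k^2$, then Lemma 2(a) already gives (8). So assume $\sum_{i\ne k}c_i<\sqrt3h_k^2$. Since $c_i\ge\eta h^2/2$, all $h_i$ are of order $h$. Lemmas 4 and 5 therefore apply to every sensor.

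Let $C=\sum_ic_i$, and choose $\rho^2=0.96\,C$. For $|t|\le2\pi/\rho$, Lemma 4 gives
$$\sum_{i\ne k}B_i(t)^5\le\frac{192\sum_{i\ne k}c_i}{\min(8h_k,\rho)^2}\le192\max\Big(\frac{\sqrt3}{64},\frac1{0.96}\Big)=200 .$$
By AM–GM and (4),
$$\prod_iB_i\le(1+o(1))\Big(\frac{200}{m-1}\Big)^{(m-1)/5}.$$
A second use of AM–GM gives
$$\prod_iB_i^{1/2}\le\Big(\prod_iB_i\Big)^{1/2-12/m}\cdot\frac1m\sum_iB_i^{12}.$$

By Lemma 5, the integral term in Lemma 2(b) is therefore at most $(1+o(1))\,\zeta_mC$, where
$$\zeta_m=27000\sqrt{\frac2m}\,\Big(\frac{200}{m-1}\Big)^{(m-1)(m-24)/(10m)}.$$
This is decreasing for $m\ge300$, and $\zeta_{300}<2205\,e^{-11.06}<0.035$. Consequently,
$$L\ge\sum_iD_i-0.96\,C-0.035\,C-o(h^2)\ge\sum_iD_i-C-o(h^2).$$
By the definition of $C$, this is (8). ∎

**Proof of Corollary 4.** Put $P_R=mK(\prod_i\tau_i)^{2/m}2^{-2R/m}$. The allocation $N_i=\lfloor n\tau_i\rfloor$ with $n^m=2^R/\prod_i\tau_i$ has total rate at most $R$ and achieves $(1+o(1))P_R$.

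Conversely, suppose $\prod_iN_i\le2^R$, and set $N_i'=\max(N_i,\lceil2^{R/(2m)}\rceil)$. By Theorem 3,
$$\epsilon(\mathbf N)\ge\epsilon(\mathbf N')=(1+o(1))P(\mathbf N').$$
If $\mathbf N'=\mathbf N$, then AM–GM gives $P(\mathbf N')\ge P_R$. Otherwise $P(\mathbf N')=\Omega(2^{-R/m})$, which eventually exceeds $P_R$. So the optimal excess error at rate $R$ is $(1+o(1))P_R$. Solving for $R$ gives the claim. ∎

## 5. Conclusion

With at least 300 sensors, making the quantization errors independent loses nothing at high rate, provided the steps are designed for the distribution on the decision boundary. With at most 12 sensors, a common lattice does strictly better than this design.

Three questions remain open here. We have not located the transition, and our constants are far from tight, so we expect it to lie much closer to 12 than to 300. We have not determined the optimal constant below the transition. Our limits also keep $m$ fixed, so they do not say how many bits per sensor are needed before the formula becomes accurate.
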